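# Learning an Exact Correlated Equilibrium at Any Rate Slower than 1/n in Games with Cluster Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fixed finite game is played repeatedly by players who share a clock, observe their own realized payoffs without noise, and know nothing about the players outside their clusters. Gharehshiran and Krishnamurthy gave a rule under which the empirical frequency of joint play approaches the set of correlated $\varepsilon$-equilibria. For every function $f(n)\to\infty$, we give a rule with a stronger guarantee. If all players follow it, then in every finite game, almost surely, the empirical frequency is eventually within $f(n)/n$ of a single exact correlated equilibrium. This is optimal: no rule attains $O(1/n)$ in all games. The result is asymptotic, with a waiting time that depends on the game and on the players' random draws. The rule has no regret guarantee against arbitrary opponents, and we show that no rule with rate $o(\log n/n)$ in all games has one.

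**Keywords:** Correlated equilibrium, completely uncoupled learning, convergence rate, dual vectors.

## 1 Introduction

Suppose that the players of a repeated game are divided into clusters. Each player sees the actions taken in its cluster and its own realized payoff. It does not know how many other players there are or how they affect that payoff. Gharehshiran and Krishnamurthy [1] introduced this model. For a fixed game, their main theorem states that a regret-based algorithm with sufficiently little exploration drives the empirical frequency of joint play almost surely to the set of correlated $\varepsilon$-equilibria. The theorem gives neither a rate nor convergence to a point. We ask how fast such players can reach an exact correlated equilibrium [2].

**Main Results:** Learning of correlated equilibria goes back to [3,4], and learning them from realized payoffs alone to [5]. With this feedback, swap-regret algorithms give equilibrium error of order $n^{-1/2}$ up to logarithms [6,7,8]. This is the best published rate we know for realized play in all games in this model. Faster rates are known for averages of *mixed* strategies when players receive exact vectors of expected payoffs. There the rate $O(\log n/n)$ of [9] was improved in 2026 by Tsuchiya, and then to $O(1/n)$ by Mai, as reported in [10]. Such feedback is unavailable here, and sampling actions from mixed strategies generally adds fluctuations of order $n^{-1/2}$.

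We determine the almost sure rate for a fixed game with a common clock and noiseless payoffs, when all players follow the rule.

i) For every $f(n)\to\infty$, one rule brings realized play eventually within $f(n)/n$ of a single exact correlated equilibrium, in every finite game (Theorem 1). Realized swap regret can therefore be made to grow arbitrarily slowly. No genericity, connectivity or bound on the size of the game is assumed.

ii) No rule attains $O(1/n)$ in all games, even for the distance to the equilibrium set and even with cluster observations (Theorem 2).

The improvement concerns the asymptotic order in $n$. The regret bounds cited above hold at finite horizons, uniformly over bounded payoffs, and ours does not.

**Context:** Our players communicate through their actions, a familiar device in uncoupled learning [15,16]. The obstacle is its cost. Accuracy near $1/n$ requires ever more digits of other players' payoffs, and only about $f(n)$ periods can be spent outside the support of the equilibrium. On that support, some players may be unable to hear others. We construct an equilibrium in which each player needs unlimited precision only from players it can hear there. Messages are then sent by reordering periods, which leaves the empirical frequency unchanged.

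The construction rests on the existence of a correlated equilibrium whose support is closed under all deviations with zero gain (Lemma 1). Its proof uses the dual vectors and invariant distributions of Hart and Schmeidler [11] and Nau and McCardle [12]. The closest earlier technique is dual reduction [13,14]. Strategies that are step functions of a common signal appear in [18]. The first lower bound is an indistinguishability argument in the spirit of the impossibility results in [15,17].

## 2 Payoff-Based Learning with Cluster Structure

### 2.1 Game Model

The model is that of [1] with a fixed game. Write $[r]=\{1,\dots,r\}$.

1) *Players and Clusters:* The set $\mathcal K=[K]$ is partitioned into clusters.

2) *Actions:* Player $k$ has action set $\mathcal A^k=[A^k]$. Put $\mathcal A^S=\prod_{k\in S}\mathcal A^k$ and $\mathcal A=\mathcal A^{\mathcal K}$.

3) *Payoffs:* The payoff $U^k:\mathcal A\to\mathbb R$ is the sum of a known local part and an unknown global part. The local part is zero for singleton clusters. Theorem 1 allows arbitrary $U^k$.

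4) *Information:* In period $n=1,2,\dots$ the profile $a_n$ is played. Player $k$ then observes $U^k(a_n)$ exactly, together with the actions in its cluster.

5) *Learning Rules:* A rule gives each player a strategy. It may depend on the player's index, action set, cluster, local payoff function and past observations, and on nothing else about the game. Players randomize independently.

Our rule uses only $A^k$, the clock and the realized payoffs. It therefore applies to every cluster structure.

### 2.2 Learning an Exact Correlated Equilibrium

**Groups.** The *influence graph* has an arc $l\to k$, for $l\ne k$, if $U^k$ depends on the action of $l$. Its strongly connected components are called *groups*. They need not be clusters. For a group $\Gamma$, let $\Gamma^-$ be the set of players outside $\Gamma$ with a path to $\Gamma$, and let $\Gamma^+=\Gamma\cup\Gamma^-$. Payoffs in $\Gamma$ depend only on actions in $\Gamma^+$.

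**Plans.** A *plan* gives each group $\Gamma$ four objects.

- A nonempty set $V_\Gamma\subseteq\mathcal A^\Gamma$. A *mode* is either a point mass on $V_\Gamma$ or the uniform distribution on $V_\Gamma$, which we mark by $*$.
- A *draft*: a right-continuous step function from $[0,1)$ to modes, with rational breakpoints, equal to $*$ near $0$.
- Finitely many disjoint intervals $J_\alpha$ with rational endpoints. On $J_\alpha$ the draft is a constant profile $a$. Each $\alpha$ has an *owner* $k\in\Gamma$ and an alternative $a'\in V_\Gamma$ that differs from $a$ only in the action of $k$.
- A *window* in each $J_\alpha$, that is, a half-open subinterval with real endpoints.

The first three objects form the *skeleton*, which has a finite description. Let $x_\Gamma(\omega)$ be the draft with $a$ replaced by $a'$ in each window. The plan defines the distribution

$$\pi=\int_0^1\bigotimes_\Gamma x_\Gamma(\omega)\,d\omega\quad\text{on}\quad W=\prod_\Gamma V_\Gamma. \tag{1}$$

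The *hearing graph* $H$ has an arc $l\to k$, for $l\neq k$, if two profiles of $W$ differ only in the action of $l$ and give $k$ different payoffs. It is a subgraph of the influence graph. Let $P(k)$ consist of $k$ and all players with an $H$-path to $k$.

The *data* of player $k$ are its payoffs and a private random number $\xi_k\in(0,1)$. Lemma 3 below gives a *planning procedure*. From the data of $\Gamma^+$, it computes the skeleton of $\Gamma$ and a formula $F_k$ for each $k\in\Gamma$. This formula expresses the windows of $k$ in terms of the data of $P(k)$ alone.

**Sweeps.** Play proceeds in stages. In stage $b$, put $Q=b!$ and give player $k$ the *label* $\lceil b\xi_k\rceil\in[b]$. Let $m(\Gamma)$ be the least label in $\Gamma$.

A *sweep* consists of $Q^b$ periods, indexed lexicographically by $c\in[Q]^b$. A group whose mode is a profile plays it throughout. A group in mode $*$ plays element number $c_{m(\Gamma)}$ modulo $|V_\Gamma|$ of $V_\Gamma$. Here $V_\Gamma$ is listed lexicographically, with players ordered by label. Suppose that labels are distinct and that each $|V_\Gamma|$ divides $Q$. Then the empirical distribution of a sweep is exactly the product of the modes.

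**Broadcasts.** Under the same conditions, let all groups be in mode $*$. To send one bit from label $m$, the players run $Q^{2b}$ sweeps, one for each pair $(c,c')$. If the bit is $1$, the holder $k\in\Gamma$ of label $m$ exchanges its actions at positions $c$ and $c'$ of sweep $(c,c')$, provided that

- $c$ and $c'$ differ only in coordinate $m(\Gamma)$, and
- the profiles of $\Gamma$ at these positions differ only in the action of $k$.

Nothing else is altered. Each exchange transposes two joint profiles, so the empirical distribution is preserved.

A player reads $1$ if its payoff sequences in these sweeps are not all identical, and reads $0$ otherwise. Sweeps with $c=c'$ are unaltered, and every two profiles of $W$ that differ only in the action of $k$ are transposed in some sweep. Hence a player $l\ne k$ reads the correct bit if $k\to l$ in $H$, and reads $0$ otherwise.

To *broadcast* words of a fixed length, each player keeps an array with one row per label. Initially its own row holds its word, preceded by a $1$, and the other rows are zero. Each label in turn sends its whole array, and every player takes the bitwise OR of its own array with what it reads. This is repeated $b$ times. Player $k$ then holds exactly the words of $P(k)$. The duration depends only on $b$ and the word length.

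A number $u\in[-b,b]$ is transmitted through the binary digits of $(u+b)/(2b)$. The first $2Q+p$ digits determine $u$ to within $2^{-Q-p}$.

**Algorithm 1:** *Payoff-Based Learning with Messages Sent by Reordering*

0) **Initialization:** Draw $\xi_k$ uniformly from $(0,1)$. Stage $b$ occupies periods $n_b+1,\dots,n_{b+1}$, with $n_b$ specified below.

For $b=1,2,\dots$, player $k$ performs the following steps. If an instruction cannot be carried out, it plays action $1$ for the rest of the stage.

1) **Scan:** Act as a one-player group with $V=\mathcal A^k$ in mode $*$. Run one sweep and record the table of $Q^b$ payoffs.

2) **Information Exchange:** With the same convention, broadcast $A^k$, the set of labels on which the table depends (each in $b$ bits), and the first $2Q$ digits of $\xi_k$ and of every table entry.

3) **Planning:** Order the known players by label. Run the planning procedure on the approximate data for at most $b$ operations. In each sign test, treat numbers of absolute value at most $2^{-Q/2}$ as zero.

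4) **Play:** Run *frames* $p=1,2,\dots$ until the stage ends. A frame has $Q$ *sessions* of equal length, one for each cell $I_j=[(j-1)/Q,j/Q)$.

4.1: Session $1$ is a broadcast, using the planned sets $V_\Gamma$, of the next digit of $\xi_k$ and of every table entry.

4.2: Session $j>1$ consists of sweeps in the draft mode of $I_j$, with one exception. Suppose that $I_j\subseteq J_\alpha$ and that $k$ owns $\alpha$. Evaluate $F_k$ on the digits received so far, and let $\hat\phi_j(p)\in[0,1]$ be the fraction of $I_j$ covered by the resulting window. Play the alternative action throughout the session if and only if

$$\Big\lfloor\sum_{r\le p}\hat\phi_j(r)\Big\rfloor>\Big\lfloor\sum_{r<p}\hat\phi_j(r)\Big\rfloor. \tag{2}$$

Let $\ell_b$ be the duration of Steps 1 and 2, and let $N_b$ be the length of a frame. Both depend only on $b$. Put $h_b=2\ell_b+(4b+2)N_b$. Given $f(n)\to\infty$, set $n_1=0$, and for $b\ge2$ choose $n_b\ge n_{b-1}+\ell_{b-1}$ such that

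$$f(n)\ge2(h_1+\dots+h_b)\quad\text{for all }n>n_b. \tag{3}$$

*Remark 1.* Only $\xi_k$ is carried from one stage to the next. A failure in an early stage, such as two players sharing a label, has no effect on later stages.

## 3 Global Behavior and Convergence Analysis

### 3.1 Global Behavior and Correlated Equilibrium

As in [1], global behavior is measured by the empirical frequency $\bar z_n=\frac1n\sum_{t\le n}\delta_{a_t}$, where $\delta_a$ is the point mass at $a$. Distances $d(\cdot,\cdot)$ are in the $\ell_1$ norm. We write $\mu(g)$ for the integral of $g$ against $\mu$.

A *deviation* is a triple $e=(k,i,j)$ with distinct $i,j\in\mathcal A^k$. Its gain is

$$g_e(a)=\mathbb I\{a^k=i\}\,\big[U^k(j,a^{-k})-U^k(a)\big]. \tag{4}$$

**Definition 1.** The set $\mathcal C_0$ of correlated equilibria consists of the distributions $\pi$ on $\mathcal A$ with $\pi(g_e)\le0$ for every deviation $e$.

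### 3.2 Convergence to an Exact Correlated Equilibrium

**Theorem 1.** *Let $f(n)\to\infty$, and let every player follow Algorithm 1 in the model of Section 2.1. In every finite game, almost surely there are $\pi\in\mathcal C_0$ and $n^*<\infty$ such that*

$$\|\bar z_n-\pi\|_1\le\frac{f(n)}n\quad\text{for all }n\ge n^*. \tag{5}$$

*The equilibrium $\pi$ may depend on the game and on $\xi=(\xi_k)_k$. The time $n^*$ may depend on these and on $f$.*

For $n\ge n^*$, the realized swap regret of each player therefore satisfies

$$\max_{\tau:\mathcal A^k\to\mathcal A^k}\sum_{t\le n}\big[U^k(\tau(a_t^k),a_t^{-k})-U^k(a_t)\big]\le(\max U^k-\min U^k)\,f(n).$$

*Remark 2.* Theorem 1 strengthens the fixed-game conclusion of [1, Theorem 1], using a different algorithm. We make no claim about the slowly varying games also considered there.

*Proof.* Steps 1–3 construct the plan. Step 4 shows that Algorithm 1 realizes it.

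**1) An equilibrium with closed support.** We allow a state, which will represent the play of $\Gamma^-$. Let $\nu$ be a distribution with full support on a finite set $\Theta$. Let $u^k(\theta,a)$, for $k\in\Gamma$, be arbitrary payoffs on $\Theta\times\mathcal A^\Gamma$, and define $g_e(\theta,a)$ as in (4).

For a vector $y$ indexed by deviations, put $D_y=\sum_ey_eg_e$. Let $D_y^k$ be the part of this sum belonging to player $k$. A set $V\subseteq\mathcal A^\Gamma$ is *closed* under a set $T$ of deviations if $a\in V$ and $(k,a^k,j)\in T$ imply $(j,a^{-k})\in V$.

**Lemma 1.** *There are a nonempty $V\subseteq\mathcal A^\Gamma$, a vector $y\ge0$ with support $T$, and a distribution $\mu$ with state marginal $\nu$, such that:*

*(a) the support of $\mu$ is $\Theta\times V$;*

*(b) $V$ is closed under $T$;*

*(c) $D_y=0$ on $\Theta\times V$;*

*(d) $\mu(g_e)=0$ for $e\in T$, and $\mu(g_e)<0$ for $e\notin T$.*

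*Proof.* Call a product distribution $x=\bigotimes_kx^k$ *$y$-stationary* if each $x^k$ is invariant for the continuous-time chain with rates $y_{(k,i,j)}$. Such an $x$ exists for every $y\ge0$. The balance equations give the identity used in [11]:

$$\sum_ix^k(i)\,D_y^k(\theta,i,a^{-k})=0\quad\text{for all }\theta\text{ and }a^{-k}. \tag{6}$$

Call $(V,y)$ *admissible* if it satisfies (b), (c) and the following condition. There are $\gamma>0$ and a relatively open neighborhood $\mathcal N$ of $y$ in the nonnegative orthant such that

$$(\nu\otimes x)(D_y)\ge\gamma\,x(V^c)\quad\text{whenever }x\text{ is }\tilde y\text{-stationary for some }\tilde y\in\mathcal N. \tag{7}$$

The pair $(\mathcal A^\Gamma,0)$ is admissible. By (6) and (7), every $y$-stationary $x$ is supported on $V$, so an admissible $V$ is nonempty. Choose an admissible pair with $|V|$ least and, subject to this, with $T=\operatorname{supp}y$ largest.

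*Claim.* Suppose that $w\ge0$, that $\psi:\Theta\to\mathbb R$ has $\nu(\psi)=0$, and that $v=D_w-\psi$ is nonnegative on $\Theta\times V$. Then $v=0$ on $\Theta\times V$ and $\operatorname{supp}w\subseteq T$.

To prove the claim, put $y'=y+\lambda w$. Take $\lambda>0$ so small that $y'\in\mathcal N$ and $\lambda\|v\|_\infty\le\gamma/2$. Let $Z=\{a\in V:v(\cdot,a)\equiv0\}$. For every $x$ as in (7),

$$(\nu\otimes x)(D_{y'})\ge\frac\gamma2\,x(V^c)+\lambda\sum_{a\in V}x(a)\,\nu\big(v(\cdot,a)\big)\ge\gamma_1\,x(Z^c), \tag{8}$$

where $\gamma_1>0$ does not depend on $x$.

Let $V'$ be the set of $a\in Z$ from which no sequence of deviations in $\operatorname{supp}y'$ leads out of $Z$. This set is closed under $\operatorname{supp}y'$. Take a bounded, relatively open neighborhood $\mathcal N'\subseteq\mathcal N$ of $y'$ on which $\tilde y\ge y'/2$. If $\tilde y\in\mathcal N'$ and $x$ is $\tilde y$-stationary, balance at $j$ gives

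$$x^k(j)\sum_{j'}\tilde y_{(k,j,j')}\ge\tfrac12\,x^k(i)\,y'_{(k,i,j)}.$$

So there is a fixed $\kappa\in(0,1]$ with $x^k(j)\ge\kappa x^k(i)$ for all $(k,i,j)\in\operatorname{supp}y'$.

Put $M=|\mathcal A^\Gamma|$. From each $a\notin V'$, at most $M$ such deviations lead to some $a'\notin Z$, and then $x(a')\ge\kappa^Mx(a)$. Hence $x(V'^c)\le M\kappa^{-M}x(Z^c)$. Together with (8), this proves (7) for $(V',y')$.

In particular, a $y'$-stationary $x$ is supported on $V'$. On $\Theta\times V'$ we have $D_{y'}=\lambda\psi$. By (6), the $x$-average of $D_{y'}(\theta,\cdot)$ is zero for each $\theta$, so $\psi=0$. Thus $(V',y')$ also satisfies (c) and is admissible. The choice of $(V,y)$ forces $V'=V$ and $\operatorname{supp}y'=T$, which proves the claim.

Now consider the following homogeneous system. Its unknowns are $\mu(\theta,a)$ for $(\theta,a)\in\Theta\times V$, and $t_e$ for $e\notin T$:

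$$\mu(g_e)=0\ \ (e\in T),\qquad \mu(g_e)+t_e=0\ \ (e\notin T),$$

$$\mu(\{\theta\}\times V)-\nu(\theta)\,\mu(\Theta\times V)=0\ \ (\theta\in\Theta).$$

Stiemke's lemma [19] states that a homogeneous linear system has a strictly positive solution unless some linear combination of its equations has nonnegative coefficients, not all zero.

In any linear combination of these equations, the coefficient of $\mu(\theta,a)$ has the form $D_w(\theta,a)-\psi(\theta)$ with $\nu(\psi)=0$. The coefficient of $t_e$ is $w_e$. Suppose all coefficients are nonnegative. Adding a large multiple of $y$ makes $w\ge0$ and, by (c), changes no coefficient. The claim then shows that all coefficients vanish. So a strictly positive solution exists, and normalizing it proves the lemma. □

**2) Correcting the binding constraints locally.** Suppose that the sets $V_{\Gamma'}$ have been chosen for the groups in $\Gamma^-$. Let each state $\theta$ be a tuple of modes of these groups. Let $u^k(\theta,a)$ be the expected payoff under the product of these modes. Apply Lemma 1 and put $V_\Gamma=V$. This determines the arcs of $H$ into $\Gamma$, because the remaining factors of $W$ do not affect payoffs in $\Gamma$.

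A *class* is a strongly connected component $C\subseteq\Gamma$ of $H$. Write $P(C)$ for the common value of $P(k)$, $k\in C$. Let $g_C$ be the vector of gains $g_e$ over the deviations $e\in T$ of players in $C$, and put

$$L_C=\operatorname{span}\{g_C(\theta,a):\theta\in\Theta,\ a\in V\}.$$

An *edge* owned by $k$ is a triple $\alpha=(\theta,a,a')$ in which $a,a'\in V$ differ exactly in the action of $k$. Put $d_\alpha=\delta_{(\theta,a')}-\delta_{(\theta,a)}$.

**Lemma 2.** *(a) If $l\notin P(C)$, then $g_C$ takes the same value at any two profiles of $W$ that differ only in the action of $l$.*

*(b) The vectors $d_\alpha(g_C)$, over edges owned by members of $C$, span $L_C$.*

*Proof.* (a) Let $e=(k,i,j)\in T$ with $k\in C$. Both gains are zero unless $k$ plays $i$. In that case, replacing $i$ by $j$ keeps both profiles in $W$, by closedness. Since $l\to k$ is not an arc of $H$, each of the two payoffs in (4) is the same for both profiles.

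(b) Fix $\theta$ and $a\in V$. Let $R^k$ be the set of actions reachable from $a^k$ by deviations in $T$, including $a^k$. By closedness, $R=\prod_{k\in\Gamma}R^k\subseteq V$. On $R$, the function $D_y^k(\theta,\cdot)$ depends only on the actions of $k$ and its predecessors in $H$. Choose a closed communicating set of actions inside $R^k$ for the rates $y$, and let $\sigma^k$ be its invariant distribution.

Let $S\subseteq\Gamma$ contain all $H$-predecessors in $\Gamma$ of its members. Average the identity $D_y=0$ on $R$ over $\bigotimes_{l\in\Gamma\setminus S}\sigma^l$. The terms of players outside $S$ vanish by (6), and the terms of players in $S$ are unchanged. Hence $\sum_{k\in S}D_y^k=0$ on $R$. Apply this to $S=P(C)\cap\Gamma$ and to $S\setminus C$, and subtract:

$$\sum_{k\in C}D_y^k(\theta,\cdot)=0\quad\text{on }R. \tag{9}$$

Fix $k\in C$ and $i\in\operatorname{supp}\sigma^k$. Hold the players of $\Gamma\setminus C$ at $a$, let $k$ play $i$, and average (9) over $\bigotimes_{l\in C\setminus\{k\}}\sigma^l$. By (6) only the term of $k$ survives. It gives

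$$\sum_jy_{(k,i,j)}\,[\bar u(j)-\bar u(i)]=0,$$

where $\bar u$ is the averaged payoff of $k$. By the maximum principle for an irreducible chain, $\bar u$ is constant on $\operatorname{supp}\sigma^k$.

Deviations in $T$ do not leave this support. So if $\tilde a$ is obtained from $a$ by redrawing the actions of $C$ from $\bigotimes_{k\in C}\sigma^k$, then $\mathbb E\,g_C(\theta,\tilde a)=0$. Therefore

$$g_C(\theta,a)=\mathbb E\big[g_C(\theta,a)-g_C(\theta,\tilde a)\big].$$

Each difference on the right telescopes along edges in $R$ owned by members of $C$. □

**3) The planning procedure.**

**Lemma 3.** *Fix an order of the players. A deterministic procedure assigns to each game and each $\xi\in(0,1)^K$ a plan with the following properties.*

*(a) The distribution (1) belongs to $\mathcal C_0$.*

*(b) The skeleton of $\Gamma$, and a finite description of a map $F_k$ for each $k\in\Gamma$, are computed from the data of $\Gamma^+$ by finitely many arithmetic operations and sign tests.*

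*(c) The arguments of $F_k$ are the data of $P(k)$. It is Lipschitz near the true data, and at the true data it returns the endpoints of the windows of $k$.*

*(d) For almost every $\xi$, all window endpoints are distinct.*

*Proof.* Treat the groups in topological order. For $\Gamma$, let $\theta(\omega)$ be the tuple of modes $x_{\Gamma'}(\omega)$, $\Gamma'\subseteq\Gamma^-$. Let $\nu$ be its law for uniform $\omega$, and let $\Theta$ be the support of $\nu$. There is one state if $\Gamma^-$ is empty. Take $V,y,\mu$ from Lemma 1.

For each class $C$, use Lemma 2(b) to choose a set $E_C$ of edges, owned by members of $C$, whose vectors $d_\alpha(g_C)$ form a basis of $L_C$. Let $B_C$ be the matrix with these columns. Below, $\alpha$ ranges over the chosen edges of all classes in $\Gamma$.

*The draft.* Split each maximal interval on which $\theta(\cdot)$ is constant into pieces with lengths proportional to $\mu(\theta,a)$, $a\in V$. Assign $a$ to its piece. The resulting schedule has joint law $\mu$, and every piece has positive length.

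Choose a small rational $\eta>0$. For each $\alpha=(\theta,a,a')$, choose

- an interval $J_\alpha=[r_\alpha,r_\alpha+3\eta)$ in a piece of type $(\theta,a)$, and
- an interval $J'_\alpha$ of length $\eta$ in a piece of type $(\theta,a')$.

Take all these intervals disjoint, with rational endpoints, and with closures in the interiors of their pieces.

For an integer $q$, form the draft in three operations. Round the breakpoints of the schedule down to multiples of $1/q$. Write $*$ on $[0,1/q)$. Replace $a'$ by $a$ on each $J'_\alpha$. For large $q$, the first two operations do not affect the chosen intervals. The joint law $\mu_q$ of the state and the draft action is supported in $\Theta\times V$, and

$$\mu_q\longrightarrow\mu-\eta\sum_\alpha d_\alpha\quad\text{as }q\to\infty. \tag{10}$$

*The windows.* If $k$ owns $\alpha$, take the window

$$[\,r_\alpha+\eta\xi_k,\ r_\alpha+\eta\xi_k+s_\alpha). \tag{11}$$

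For $0<s_\alpha<2\eta$ it lies in the interior of $J_\alpha$, and the joint law becomes $\mu_q+\sum_\alpha s_\alpha d_\alpha$. We require

$$\mu_q(g_C)+\sum_\alpha s_\alpha\,d_\alpha(g_C)=0\quad\text{for every class }C. \tag{12}$$

By Lemma 2(a), only edges with owners in $P(C)$ contribute to the equation for $C$. Every term lies in $L_C$. So (12) has a unique solution, found by treating the classes in topological order:

$$(s_\alpha)_{\alpha\in E_C}=-(B_C^\top B_C)^{-1}B_C^\top\Big[\mu_q(g_C)+\sum_{\alpha:\ \text{owner in }P(C)\setminus C}s_\alpha\,d_\alpha(g_C)\Big]. \tag{13}$$

If $L_C=\{0\}$, there is nothing to solve.

Since $\mu(g_C)=0$, (10) and induction over the classes give $s_\alpha\to\eta$. The joint law therefore tends to $\mu$. For large $q$ the chosen intervals are unaffected by rounding and by $*$, all $s_\alpha$ lie in $(0,2\eta)$, and every deviation outside $T$ has negative gain. Take the first such $q$. Deviations in $T$ have zero gain by (12). These are also the gains under (1), which proves (a).

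For (b), comparing the breakpoints of $\Gamma^-$ gives $\Theta$ and $\nu$. There are finitely many pairs $(V,T)$. For each closed pair, the remaining conditions of Lemma 1 are linear equations and inequalities in $(y,\mu)$. Fourier–Motzkin elimination [19] decides them and finds a solution if there is one. Equality tests give $H$, and Gaussian elimination gives the sets $E_C$. The rational intervals and $q$ are found by searches that terminate, as shown above. Make every choice by a fixed enumeration. The map $F_k$ below is specified by the discrete results of these computations.

For (c), note that $d_\alpha(g_C)$ and the entries of $B_C$ are fixed rational combinations of payoffs of $C$. The vector $\mu_q(g_C)$ is the integral over $\omega$ of the expectation of $g_C$, taken under the draft of $\Gamma$ and the modes $x_{\Gamma'}(\omega)$, $\Gamma'\subseteq\Gamma^-$.

By Lemma 2(a), deleting a window whose owner is outside $P(C)$ does not change this integrand. Delete all such windows. The integral is then an explicit, locally Lipschitz function of the payoffs of $C$ and of the window endpoints of players in $P(C)\cap\Gamma^-$.

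Define $F_k$ recursively by this expression, (11) and (13). Since $P(l)\subseteq P(k)$ for $l\in P(k)$, only the data of $P(k)$ occur. Each $B_C^\top B_C$ is invertible at the true data, so $F_k$ is Lipschitz nearby.

For (d), endpoints within a group are distinct by construction. Of two different groups, one, say $\Gamma$, has no path to the other. Let $k\in\Gamma$ own a window, and vary $\xi_k$ alone. The endpoints of that window move at speed $\eta$ by (11), while the windows of the other group stay fixed. By Fubini's theorem, a coincidence has probability zero. □

**4) Realizing the plan.** There are finitely many orders of the players. So, almost surely, the $\xi_k$ are distinct and the endpoints in Lemma 3(d) are distinct for the order they induce. Fix such a $\xi$, its plan, and the equilibrium $\pi$ in (1).

For all large $b$ the following hold.

- Labels are distinct and ordered as the $\xi_k$ are. In particular $K\le b$.
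- All $A^k$ and all absolute payoffs are at most $b$.
- Every $|V_\Gamma|$ divides $Q$.
- All draft breakpoints and all endpoints of the $J_\alpha$ are multiples of $1/Q$.
- The closure of each cell contains at most one window endpoint.

In Steps 1 and 2 of the algorithm, the hearing graph is the influence graph. So each $k\in\Gamma$ learns the action sets and influence graph of $\Gamma^+$, and learns the data of $\Gamma^+$ to within $2^{-Q}$.

The exact run of the planning procedure is finite and does not depend on $b$. By induction along this run, for large $b$ every number in the approximate run is within $O(2^{-Q})$ of its exact value. A number that is exactly zero then falls below the threshold $2^{-Q/2}$. A nonzero number stays above it in absolute value and keeps its sign. Both runs therefore take the same branches, and every player obtains the exact skeleton and formula $F_k$.

All groups are in mode $*$ on $I_1$. After session $1$ of frame $p$, player $k$ thus knows the data of $P(k)$ to within $2^{-Q-p}$. Fix a window and a cell $I_j\subseteq J_\alpha$, and let $\phi_j$ be the true covered fraction. By Lemma 3(c),

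$$|\hat\phi_j(p)-\phi_j|\le\Lambda\,Q\,2^{-Q-p},$$

with $\Lambda$ independent of $b$ and $p$. For large $b$, these errors sum over $p$ to at most $1$. By (2), the number of the first $p$ frames in which the owner plays its alternative in session $j$ differs from $p\phi_j$ by at most $2$.

Now fix a cell. It lies in at most one $J_\alpha$ per group, and at most one of the corresponding fractions is strictly between $0$ and $1$. The average of $\bigotimes_\Gamma x_\Gamma(\omega)$ over the cell is therefore a mixture of at most two products of modes, weighted by that fraction.

Each session realizes a product of modes exactly. Over $p$ frames, the owner of the fractional window is off by at most two sessions. Every other owner has $\phi_j\in\{0,1\}$ and plays the wrong action in at most two sessions. So the $\ell_1$ error in the profile counts for this cell is at most $4K$ times the session length. Summing over cells, the counts in $p$ complete frames differ from $pN_b\pi$ by at most $4KN_b$, whatever $p$ is.

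Steps 1 and 2 add at most $2\ell_b$ to the error, and an incomplete frame adds at most $2N_b$. Hence there is $b_0\ge2$ such that

$$\Big\|\sum_{t=n_b+1}^n(\delta_{a_t}-\pi)\Big\|_1\le h_b\quad\text{for }b\ge b_0\text{ and }n_b<n\le n_{b+1}.$$

Summing over stages and using (3), for such $n$ we obtain

$$n\|\bar z_n-\pi\|_1\le2n_{b_0}+h_1+\dots+h_b\le2n_{b_0}+\tfrac12f(n).$$

This is at most $f(n)$ for all large $n$, which proves Theorem 1. □

### 3.3 Optimality of the Rate

Fix any players, clusters and action sets with $A^1=2$. Let $\mathbf G_0$ be the game in which all payoffs are zero, except that player 1 receives global payoff $1/4$ for action $1$.

**Theorem 2.** *Let all players follow a learning rule as defined in Section 2.1.*

*(a) Suppose that $d(\bar z_n,\mathcal C_0)\to0$ almost surely in every finite game. Then in $\mathbf G_0$, almost surely, $n\,d(\bar z_n,\mathcal C_0)\to\infty$.*

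*(b) Suppose that the strategy of player 1 ensures $\limsup_n\bar z_n(g_e)\le0$ almost surely for each of its deviations, in every finite game, against all opponents who observe past action profiles. Then in $\mathbf G_0$, almost surely, $\liminf_n n\,d(\bar z_n,\mathcal C_0)/\log n>0$.*

Part (a) shows that $f$ cannot be bounded in Theorem 1. Part (b) shows that a guarantee against arbitrary opponents must be given up when $f(n)=o(\log n)$.

*Proof.* In $\mathbf G_0$, the correlated equilibria are the distributions under which player 1 plays action $1$. So $n\,d(\bar z_n,\mathcal C_0)=2X_n$, where $X_n$ counts its uses of action $2$.

(a) Suppose that, for some $n_0$, action $2$ is never used after period $n_0$ with positive probability. Add a player, in a singleton cluster, with $n_0+1$ actions. If its payoffs were all zero, some action $a^*$ would remain unused in the first $n_0$ periods with positive probability.

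Give the new player payoff $1$ for $a^*$ and $0$ otherwise. Raise the payoff of player 1 to $1$ when it plays action $2$ against $a^*$. In every correlated equilibrium of this game, both actions have probability one.

The two events above concern independent randomizations, so they occur together with positive probability. When they do, the original players observe exactly what they would observe in $\mathbf G_0$. Up to period $n_0$ the action $a^*$ is unused, and afterwards action $2$ is unused. Thus $d(\bar z_n,\mathcal C_0)\to2$ with positive probability, a contradiction.

(b) In $\mathbf G_0$, let $p_m$ be the conditional probability, given the profiles up to period $2^m$, that action $2$ is used in the block $(2^m,2^{m+1}]$. Suppose that $\liminf_mp_m=0$ has probability $2\epsilon>0$.

Put $m_0=0$, and let $m_r$ be the first $m>m_{r-1}$ with $p_m\le\epsilon2^{-r}$. By a union bound, with probability at least $\epsilon$ all $m_r$ are finite and action $2$ is unused in all the blocks $m_1,m_2,\dots$.

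Add an opponent, in a singleton cluster, with two actions. Its second action raises the payoff of player 1 from action $2$ to $1$, and it uses this action exactly in those blocks. On the event just described, the original players behave as in $\mathbf G_0$. At the end $n$ of each such block, the deviation from action $1$ to action $2$ has total gain at least $(3/4-1/4)\,n/2=n/4$. This contradicts the hypothesis.

Hence $\liminf_mp_m>0$ almost surely. Lévy's extension of the Borel–Cantelli lemma [20] states that the number of adapted events that occur is asymptotic to the sum of their conditional probabilities whenever that sum diverges. Applying it to the blocks gives $\liminf_nX_n/\log n>0$. □

## 4 Example

The game in Table 1 shows why the choice of equilibrium matters. The parameter $\rho\in(0,1)$ appears only in the payoffs of player 1.

**Table 1.** Payoffs $(U^1,U^2)$

| | $L$ | $R$ |
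|---|---|---|
| $x_1$ | $(0,0)$ | $(0,0)$ |
| $x_2$ | $(1-\rho,\,0)$ | $(-\rho,\,1)$ |
| $x_3$ | $(\rho-1,\,1)$ | $(\rho,\,0)$ |

Put $v_i=(1-\rho)\pi(x_i,L)-\rho\,\pi(x_i,R)$. The constraints of player 1 are $v_1=0$ and $v_2\ge0\ge v_3$. Those of player 2 are $\pi(x_2,L)\le\pi(x_3,L)$ and $\pi(x_3,R)\le\pi(x_2,R)$, which imply $v_2\le v_3$. So all constraints bind, and

$$\mathcal C_0=\{(1-2p,\,p,\,p)\otimes(\rho,\,1-\rho):0\le p\le\tfrac12\}.$$

Player 2 must therefore play $L$ with frequency $\rho$, although its own payoff function says nothing about $\rho$. On the support of the equilibrium with $p=0$ its payoff is always zero, so it can learn nothing there.

Lemma 1 selects $0<p<1/2$, since only these equilibria have closed support. Player 1 can then transpose an occurrence of $(x_1,L)$ with one of $(x_3,L)$. Player 2 sees the payoffs $(1,0)$ in place of $(0,1)$ and receives one bit, while the profile counts are unchanged.

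## 5 Conclusion

In a fixed finite game, players who share a clock and observe only their own noiseless payoffs can converge almost surely to one exact correlated equilibrium at rate $f(n)/n$, for any $f(n)\to\infty$. They cannot achieve $O(1/n)$ in all games, with or without cluster observations. Such observations therefore do not change the optimal asymptotic order. Algorithm 1 relies on exhaustive search and its waiting time is very large. How much cluster information can shorten that time remains open.

## References

1. Gharehshiran, O.N., Krishnamurthy, V.: Learning correlated equilibria in noncooperative games with cluster structure. In: *Game Theory for Networks*. Springer (2012)
2. Aumann, R.J.: Correlated equilibrium as an expression of Bayesian rationality. *Econometrica* 55, 1–18 (1987)
3. Foster, D.P., Vohra, R.V.: Calibrated learning and correlated equilibrium. *Games and Economic Behavior* 21, 40–55 (1997)
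4. Hart, S., Mas-Colell, A.: A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68, 1127–1150 (2000)
5. Hart, S., Mas-Colell, A.: A reinforcement procedure leading to correlated equilibrium. In: *Economic Essays: A Festschrift for Werner Hildenbrand*, pp. 181–200 (2001)
6. Stoltz, G.: *Incomplete Information and Internal Regret in Prediction of Individual Sequences*. PhD thesis, Université Paris-Sud (2005)
7. Blum, A., Mansour, Y.: From external to internal regret. *Journal of Machine Learning Research* 8, 1307–1324 (2007)
8. Jin, C., Liu, Q., Wang, Y., Yu, T.: V-learning: A simple, efficient, decentralized algorithm for multiagent RL. arXiv:2110.14555 (2021)
9. Anagnostides, I., Farina, G., Kroer, C., Lee, C.-W., Luo, H., Sandholm, T.: Uncoupled learning dynamics with $O(\log T)$ swap regret in multiplayer games. arXiv:2204.11417 (2022)
10. Pollatos, V., Marchesi, A.: Breaking the square-root barrier for linear swap regret in polyhedral games. arXiv:2611.33081 (2026)
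11. Hart, S., Schmeidler, D.: Existence of correlated equilibria. *Mathematics of Operations Research* 14, 18–25 (1989)
12. Nau, R.F., McCardle, K.F.: Coherent behavior in noncooperative games. *Journal of Economic Theory* 50, 424–444 (1990)
13. Myerson, R.B.: Dual reduction and elementary games. *Games and Economic Behavior* 21, 183–202 (1997)
14. Viossat, Y.: Properties and applications of dual reduction. *Economic Theory* 44, 53–68 (2010)
15. Hart, S., Mas-Colell, A.: Stochastic uncoupled dynamics and Nash equilibrium. *Games and Economic Behavior* 57, 286–303 (2006)
16. Hart, S., Mansour, Y.: How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior* 69, 107–126 (2010)
17. Babichenko, Y.: Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior* 76, 1–14 (2012)
18. Borowski, H.P., Marden, J.R., Shamma, J.S.: Learning efficient correlated equilibria. arXiv:1512.02160 (2015)
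19. Schrijver, A.: *Theory of Linear and Integer Programming*. Wiley (1986)
20. Williams, D.: *Probability with Martingales*. Cambridge University Press (1991)
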